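# Node-private degree distributions with near-optimal error

Claude

*Autonomous unpublished manuscript*

## Abstract

The degrees of a graph form an anonymized histogram in which one vertex can influence every count. We determine, up to logarithmic factors, how accurately this histogram can be released with node differential privacy. The answer covers every class of graphs defined by upper bounds on the degrees, both the earth mover's and the total variation distance, and both pure and approximate privacy. One polynomial-time mechanism attains it without knowing the class. For $n$-vertex graphs whose degree tail decays as $r^{-\alpha}$, the optimal normalized error is $\Theta\big((\epsilon n)^{-\alpha(\alpha-1)/(\alpha^2+\alpha-1)}\big)$, which improves polynomially on the bound of Raskhodnikova and Smith. For arbitrary graphs and constant $\epsilon$, the optimal earth mover's error is $\Theta(n^{1/2})$ under pure privacy and $\tilde\Theta(n^{1/3})$ under approximate privacy.

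## 1 Introduction

Let $G$ be a simple graph on $[n]$ with degrees $d_1\ge\dots\ge d_n$. Its *degree histogram* $h(G)$ is the multiset of its non-zero degrees. For $r>0$, the *prevalence* and the *cumulative prevalence* are
$$\varphi_r=|\{v:\deg v=r\}|,\qquad \varphi_{r+}=|\{v:\deg v\ge r\}|.$$
A star with four leaves has $h(G)=\{4,1,1,1,1\}$, $\varphi_1=4$ and $\varphi_{1+}=5$. Deleting its center erases the whole histogram. Private release of $h(G)$ has been studied under two notions of privacy.

**Edge privacy**: Deleting an edge changes two degrees by one, so the task is a case of private anonymized histogram release [1]. Suresh [2] gave a mechanism for that problem, and Manurangsi [3] proved it optimal for $\epsilon\le1$. The mechanism rests on two ideas. It *splits* the histogram into a few high counts and many low counts. It also *smooths* the counts onto a coarse grid, which lowers the sensitivity of the cumulative prevalences.

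**Node privacy**: When vertices are people, one wants to hide a vertex together with all its edges. This problem was raised in [1], and the degree distribution has since been a standard test case for node privacy [4, 5, 6]. To our knowledge, its optimal error was unknown both for arbitrary graphs and for the heavy-tailed graphs that motivate this literature.

We settle the node-private problem by adapting the split and the smoothing to it and proving matching lower bounds.

## 2 Differential privacy

### 2.1 Definitions

Two graphs on $[n]$ are *neighbors* if one arises from the other by deleting all edges at one vertex. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if, for all neighbors $G,G'$ and all events $A$,
$$\Pr(\mathcal M(G)\in A)\le e^\epsilon\Pr(\mathcal M(G')\in A)+\delta.$$
Privacy is required on all graphs, even when accuracy is measured on a smaller class. Arbitrarily rewiring a vertex takes two neighbor steps.

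Throughout, $n\ge2$ is public, $1/n\le\epsilon\le1$, and $0\le\delta\le10^{-3}/n$. We put $k_0=\lceil1/\epsilon\rceil$. We set $L=\ln n$ if $\delta=0$, and $L=\ln(n/\delta)$ otherwise. The symbols $\lesssim$ and $\gtrsim$ hide constants, and a tilde hides powers of $L$.

### 2.2 Distance measures

For two histograms, padded with zeros, let
$$\ell_1(h,h')=\sum_i|d_i-d_i'|=\sum_{r\ge1}|\varphi_{r+}-\varphi'_{r+}|,\qquad \mathrm{tv}(h,h')=\sum_{r\ge1}|\varphi_r-\varphi_r'|.$$
Both expressions for $\ell_1$ count the pairs $(i,r)$ for which exactly one of $d_i\ge r$ and $d'_i\ge r$ holds. The earth mover's distance between two degree distributions is $\ell_1/n$. Their total variation distance is $\mathrm{tv}/n$ up to a factor of two. Always $\mathrm{tv}\le2\ell_1$.

## 3 Previous and new results

### 3.1 Degree histogram estimation

**Previous results**: Kasiviswanathan, Nissim, Raskhodnikova and Smith [4] gave the first node-private mechanism with guarantees on heavy-tailed graphs. Raskhodnikova and Smith [5] improved it through a Lipschitz extension of the degree list. For a threshold $D$, which they select privately, their tv error is
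$$O\Big(\sum_{v:\deg v>D}\deg v+\frac{D^2}{\epsilon}\Big).\tag{1}$$
Other methods of enforcing a degree bound appear in [6, 7] and, most recently, in the node-stable projections of Aden-Ali et al. [8].

In the local model, Raskhodnikova, Smith, Wagaman and Zavyalov [9] use a "blurry" degree distribution, built by the same interpolation as the smoothing of [2]. For constant $\epsilon$ and $\delta>0$, their bounds give $\ell_1$ error $\tilde O(n^{3/2})$ on all graphs. We know of no earlier central-model lower bounds that match these results.

**New results**: Let
$$\psi(w)=\begin{cases}\epsilon w&\text{if }\delta=0,\\ \epsilon w\max(1,\epsilon w)&\text{if }\delta>0.\end{cases}$$
With $k$ and $w$ ranging over integers, define
$$R(G)=\sum_{i\le k_0}d_i+\max_{1\le w\le k\le n}\min\big\{k\,d_k,\ w\,\varphi_{k\psi(w)+}\big\},$$
$$R_{\rm tv}(G)=\max_{1\le k\le n}\min\big\{k\,d_k,\ \varphi_{\epsilon k+}\big\}.$$
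Informally, the top $k$ vertices control $kd_k$ edges. They can use them to shift the degrees of other vertices by $w$. Privacy hides these shifts when those degrees are spread over a range of length $k\psi(w)$, and $\varphi_{k\psi(w)+}$ vertices have enough edges to be spread that widely.

**Theorem 1** (Appendices C and D). *The mechanism NodeHist is $(\epsilon,\delta)$-DP and runs in polynomial time. For every graph $G$, its output $\hat h$ satisfies*
$$\mathbb E\,\ell_1(h(G),\hat h)\lesssim L^7R(G)+1/n,\qquad \mathbb E\,\mathrm{tv}(h(G),\hat h)\lesssim L^7R_{\rm tv}(G)+1/n.$$

Write $G'\preceq G$ if no vertex has a larger degree in $G'$ than in $G$.

**Theorem 2** (Appendix E). *For every graph $G$ and every $(\epsilon,\delta)$-DP mechanism $\mathcal M$,*
$$\max_{G'\preceq G}\mathbb E\,\ell_1(h(G'),\mathcal M(G'))\gtrsim R(G),\qquad \max_{G'\preceq G}\mathbb E\,\mathrm{tv}(h(G'),\mathcal M(G'))\gtrsim R_{\rm tv}(G).$$

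Let $\mathcal C$ be any class that is closed under lowering degrees and contains a graph with an edge. The two theorems show that the minimax errors on $\mathcal C$ are $\tilde\Theta(\max_{\mathcal C}R)$ and $\tilde\Theta(\max_{\mathcal C}R_{\rm tv})$. NodeHist attains them for all such classes at once. This notion of optimality is in the spirit of the downward benchmarks of [10, 11]. We have not optimized the power of $L$.

### 3.2 Heavy-tailed and bounded-degree graphs

Fix $\alpha>1$ and let $\bar d\ge1$. A graph has *$\alpha$-decay at scale $\bar d$* if $\varphi_{r+}\le n(\bar d/r)^\alpha$ for all $r>0$. This is the assumption of [4, 5], where $\bar d$ is the average degree. On this class, (1) gives normalized error $\tilde O\big((\bar d^{2\alpha}/(\epsilon n)^{\alpha-1})^{1/(\alpha+1)}\big)$. We obtain the exact order.

**Corollary 1** (Appendix F). *Suppose $\bar d^{2\alpha-1}\le(\epsilon n)^{\alpha-1}$. On graphs with $\alpha$-decay at scale $\bar d$, the minimax values of $\ell_1/n$ and of $\mathrm{tv}/n$ are both*
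$$\Theta_\alpha\bigg(\Big(\frac{\bar d^{\,2\alpha-1}}{(\epsilon n)^{\alpha-1}}\Big)^{\frac{\alpha}{\alpha^2+\alpha-1}}\bigg).$$

For $\alpha=2$ and constant $\bar d$, the rate improves from $(\epsilon n)^{-1/3}$ to $(\epsilon n)^{-2/5}$.

**Corollary 2** (Appendix F). *On graphs of maximum degree at most $D$, where $1\le D<n$, the minimax $\ell_1$ error is*
$$\Theta\Big(\min\Big\{\frac{D^2}\epsilon,\ D\sqrt{\frac n\epsilon}\Big\}\Big)\ \text{ if }\delta=0,\qquad \tilde\Theta\Big(\min\Big\{\frac{D^2}\epsilon,\ D\sqrt{\frac n\epsilon},\ \Big(\frac{nD}\epsilon\Big)^{2/3}\Big\}\Big)\ \text{ if }\delta>0.$$

The upper bounds without logarithmic factors use a simplified mechanism that is given the parameters of the class.

**Pure vs approximate differential privacy**: For anonymized histograms whose neighbors differ in one item, a small $\delta>0$ does not help [3]. Under node privacy it helps polynomially. Taking $D=n-1$ gives $\Theta(n^{3/2}\epsilon^{-1/2})$ against $\tilde\Theta(n^{4/3}\epsilon^{-2/3})$.

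## 4 NodeHist

By adding isolated vertices, we assume in the algorithm that $n$ is a power of two. We write $x_+=\max(x,0)$ and $F_G(t)=|\{v:\deg v>t\}|$.

### 4.1 Approach

**An incorrect algorithm**: One might delete all vertices of degree above $D$ and add noise for sensitivity $O(D)$. This is not private. Joining one new vertex to all vertices of a $D$-regular graph causes every vertex to be deleted.

**A high-error algorithm**: One might feed the extension of [5] to the mechanism of [2] with privacy parameter $\Theta(\epsilon/D)$. For a graph with $m$ edges, this would replace $D^2/\epsilon$ in (1) by $\tilde O(\sqrt{mD/\epsilon})$. The resulting exponent under $\alpha$-decay is $(\alpha-1)/(2\alpha-1)$, which is suboptimal for every $\alpha>1$.

The second algorithm treats deleting a vertex as an arbitrary change of size $D$. The actual change has two parts: one count *disappears*, and other counts *shift* by one. NodeHist preserves this structure through the split and hides the two parts with separate noise.

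### 4.2 Pure privacy

**(1) Split**: For each $D$ we form two *views* of the histogram, each a finite measure on $[0,\infty)$. The high view keeps the $D$ largest degrees; splitting by rank is due to [3]. The low view damps the vertices of degree above $D$. In both views the total shift is $O(D)$. Stable degree reduction is a familiar tool [4–8], and we prove the deterministic form we need in Appendix B.

**(2) Smooth**: We average the cumulative prevalences over cells of width $w$. This is the smoothing of [2], in which each count is divided between its two nearest grid points. It reduces the effect of the shifts to $O(D/w)$.

**(3) Add noise**: Independent Laplace noise hides the shifts. A disappearing count changes a whole prefix of the cells, and we hide it with dyadic noise as in [12, 13].

**(4) Combine**: Different ranges of degrees need different views and different values of $D$ and $w$. Every view underestimates the cumulative prevalences. We therefore subtract a margin from each noisy value and take the pointwise maximum, extending the scalar method of [10].

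### 4.3 Approximate privacy

Each count shifts by only a constant, so a cell that contains few counts cannot change much. We first release an upper bound on the mass near each cell and then calibrate Gaussian noise to it, in the manner of propose-test-release [14]. We release square roots of the masses because they have small $\ell_2$ sensitivity. A related $\ell_2$ calculation appears in [9].

---

**Algorithm NodeHist**

**Input**: $G,\epsilon,\delta$. **Parameters**: $\Lambda=1+\log_2n$, $\ \eta=\epsilon/(10\Lambda^2)$, $\ \tau=30L$.

Perform steps 1–3 for all powers of two $D,w\in[1,n]$.

1. Form two views.
   - The *high view* has a unit mass at each of $d_1,\dots,d_D$.
   - For the *low view*, start with all $\theta_v=1$. Apply the following simultaneous update $n/D$ times:
   $$\theta_v\leftarrow\theta_v\Big(1-\frac1n\Big(\sum_{u\sim v}\theta_u-D\Big)_+\Big).$$
   For each $v$, place mass $\omega_v=(2\theta_v-1)_+$ at $y_v=\sum_{u\sim v}\omega_u$.
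2. For each view $\mu$, let $F(t)=\mu((t,\infty))$. For $0\le j<n/w$, let $I_j=[jw,(j+1)w]$ and $Y_j=\frac1w\int_{I_j}F$.
3. For each view, run Release with Laplace noise. If $\delta>0$, also run it with Gaussian noise.
4. For $1\le r\le n$, take the maximum of $0$ and all released values $\hat Y_j$ with $jw+1\ge r$. Round it up and cap it at $n$ to get $\hat\varphi_{r+}$. Output the histogram with these cumulative prevalences.

**Subroutine Release** (all draws are independent)

- R1. For every dyadic interval $J\subseteq\{0,\dots,n/w-1\}$, draw $X_J\sim\mathrm{Lap}(12\Lambda/\eta)$.
- R2 (Laplace). Draw $Z_j\sim\mathrm{Lap}(12D/(w\eta))$. Set $M_j=12\tau(\Lambda^2+D/w)/\eta$.
- R2 (Gaussian). Define
$$g_j(x)=\Big(1-\frac{\mathrm{dist}(x,I_j)}{24w}\Big)_+,\qquad s_j=\int g_j^2\,d\mu,\qquad Q_j=\sqrt{s_j+1/\epsilon}.$$
Let $\sigma=\sqrt\tau\,(300\sqrt\epsilon+5\sqrt D/w)/\eta$ and $\hat Q_j=(Q_j+\mathcal N(0,\sigma^2)+\sqrt\tau\sigma)_+$. Draw $Z_j\sim\mathcal N(0,\sigma_j^2)$, where $\sigma_j=24\sqrt{\tau D}\,\hat Q_j/(w\eta)$. Set $M_j=12\tau\Lambda^2/\eta+\sqrt\tau\sigma_j$.
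- R3. Release $\hat Y_j=Y_j+\sum_{J\ni j}X_J+Z_j-M_j$.

---

# Appendix

## A Noise mechanisms and group privacy

We use composition, post-processing, and the following standard facts [15]. Call two random variables $(\eta,\delta')$-*close* if their laws satisfy the DP inequality in both directions. Put $\delta_1=2e^{-\tau/2}$.

- If the $Z_j\sim\mathrm{Lap}(\lambda)$ are independent and $\|\Delta\|_1\le\eta\lambda$, then $Z$ and $Z+\Delta$ are $(\eta,0)$-close.
- If the $Z_j\sim\mathcal N(0,\sigma_j^2)$ are independent, $\eta<1$, and $\sum_j\Delta_j^2/\sigma_j^2\le\eta^2/\tau$, then $Z$ and $Z+\Delta$ are $(\eta,\delta_1)$-close. This is [15, Theorem A.1] after rescaling coordinates.
- The outputs of an $(\epsilon,\delta)$-DP mechanism on inputs $j$ steps apart are $(j\epsilon,je^{j\epsilon}\delta)$-close.

We also use the *two-point bound*: if the outputs on two inputs are $(4,\frac14)$-close, then their average expected error is at least a constant times the distance between the correct answers. To see this, let $A$ be the event that the output is at less than half that distance from the first answer. Then $\Pr_1(A^c)+\Pr_2(A)\ge\frac34e^{-4}$.

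## B Properties of the split

**Lemma 1.** *Both views satisfy $F\le F_G$. In the low view, $\omega_v=1$ whenever $\deg v\le D$, and $y_v\le2D$ whenever $\omega_v>0$.*

*Proof.* The first claim is immediate for the high view. For the low view it follows from $\omega_v\le1$ and $y_v\le\deg v$. The weight of a vertex of degree at most $D$ never changes.

Let $x_v$ be the final value of $\sum_{u\sim v}\theta_u$. This sum never increases, so the final weight satisfies $\theta_v\le\exp(-(x_v-D)_+/D)$. If $\omega_v>0$, then $\theta_v>1/2$. Since $\omega\le\theta$, we get $y_v\le x_v\le(1+\ln2)D$. ∎

**Lemma 2.** *Let $\mu,\mu'$ be the same view, with parameter $D$, of two neighboring graphs. There are masses $m_i>0$, points $x_i,x_i'$, and non-negative measures $\nu,\nu'$ with the following properties. The measure $\mu-\nu$ consists of the masses $m_i$ at $x_i$, the measure $\mu'-\nu'$ consists of the masses $m_i$ at $x_i'$, and*
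$$|\nu|+|\nu'|\le12,\qquad|x_i-x_i'|\le12,\qquad\sum_im_i|x_i-x_i'|\le12D.$$
*Here $|\nu|$ denotes total mass.*

*Proof.* The statement is symmetric, so let $G'$ be $G$ with the edges at $z$ deleted.

**High view**: Sort the degrees of the vertices other than $z$ in each graph. The two lists differ by at most one in every position. Each high view consists of the first $D-1$ entries of its list and one further point. Match the first $D-1$ entries by position.

**Low view**: Consider one update on $G$ as a map of $[0,1]^n$ to itself. Change only the input $\theta_v$, by an amount of size $\gamma$. This leaves $x=\sum_{u\sim v}\theta_u$ unchanged. The output at $v$ changes by $\gamma(1-(x-D)_+/n)$, and the output at each $u\sim v$ changes by at most $\gamma\theta_u/n$. The total change is at most
$$\gamma\Big(1+\frac{x-(x-D)_+}n\Big)\le\gamma\Big(1+\frac Dn\Big).$$
Changing coordinates one at a time shows that the update is $(1+D/n)$-Lipschitz in $\ell_1$. Its $n/D$-fold iterate is therefore $e$-Lipschitz.

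Outside $z$, the run on $G'$ agrees with the run on $G$ started from $\theta_z=0$. Let $\omega'$ be the weights of the latter run, so $\omega'_z=0$, and let $y'_v=\sum_{u\sim v}\omega'_u$ with adjacency in $G$. Then $\|\omega-\omega'\|_1\le2e<6$.

Match the mass $m_v=\min(\omega_v,\omega'_v)$ at $y_v$ with the same mass at $y'_v$. The unmatched mass is at most $7$, including the isolated vertex $z$ of $G'$. Also $|y_v-y'_v|\le6$.

If $\omega_u\ne\omega'_u$, one of these weights is positive. Lemma 1 then gives $\sum_{v\sim u}m_v\le\min(y_u,y'_u)\le2D$. Hence
$$\sum_vm_v|y_v-y'_v|\le\sum_u|\omega_u-\omega'_u|\sum_{v\sim u}m_v\le12D.\qquad∎$$

## C Privacy analysis of NodeHist

### C.1 Sensitivity after smoothing

Fix a view, $D$, $w$, and neighbors $G,G'$. Let $\rho_j(x)=\min(1,(x/w-j)_+)$, so that $Y_j=\int\rho_j\,d\mu$.

**Lemma 3.** *We can write $Y_j(G)-Y_j(G')=\sum_{J\ni j}c_J+\Delta_j$, where $J$ ranges over dyadic intervals and*
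$$\sum_J|c_J|\le12\Lambda,\qquad\sum_j|\Delta_j|\le\frac{12D}w,\qquad|\Delta_j|\le\frac{48\,s_j(G)}w.$$

*Proof.* Apply Lemma 2. For each $x$, the vector $(\rho_j(x))_j$ is a convex combination of two indicators of prefixes. Each prefix is a disjoint union of at most $\Lambda$ dyadic intervals. Integrating against $\nu-\nu'$ gives the coefficients $c_J$.

The remainder is $\Delta_j=\sum_im_i(\rho_j(x_i)-\rho_j(x_i'))$. The second bound follows from $\sum_j|\rho_j(x)-\rho_j(x')|\le|x-x'|/w$. If the $i$th term of $\Delta_j$ is non-zero, then $x_i$ is within distance $12$ of $I_j$, so $g_j(x_i)^2\ge1/4$. That term has size at most $12m_i/w$, which gives the third bound. ∎

**Lemma 4.** $\|Q(G)-Q(G')\|_2\le300\sqrt\epsilon+5\sqrt D/w$.

*Proof.* At any point, at most $50$ of the functions $g_j$ are non-zero. The derivative of $s\mapsto\sqrt{s+1/\epsilon}$ is at most $\sqrt\epsilon/2$. Removing $\nu$ and $\nu'$ therefore moves the two vectors by at most $25\sqrt\epsilon\,(|\nu|+|\nu'|)\le300\sqrt\epsilon$ in total.

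After the removal, $Q_j$ is the Euclidean norm of the vector with entries $\epsilon^{-1/2}$ and $\sqrt{m_i}\,g_j(x_i)$. By the reverse triangle inequality, the remaining squared distance is at most
$$\sum_{i,j}m_i\big(g_j(x_i)-g_j(x_i')\big)^2\le\frac{100}{(24w)^2}\sum_im_i|x_i-x_i'|^2\le\frac{25D}{w^2}.\qquad∎$$

### C.2 Privacy of the releases

By Lemma 3, passing from $G'$ to $G$ has the same effect as translating $X$ by $c$ and $Z$ by $\Delta$. Each translation costs $\eta$ in a Laplace release, so that release is $2\eta$-DP.

In a Gaussian release, $\hat Q$ is $(\eta,\delta_1)$-DP by Lemma 4. On input $G$, we have $\hat Q\ge Q(G)$ coordinatewise except with probability $n\delta_1$. For any such value of $\hat Q$, Lemma 3 gives
$$\sum_j\frac{\Delta_j^2}{\sigma_j^2}\le\sum_j|\Delta_j|\cdot\frac{48}w\cdot\frac{w^2\eta^2}{576\,\tau D}\le\frac{\eta^2}\tau.$$
Conditioned on that value, the outputs on $G$ and $G'$ are $(2\eta,2\delta_1)$-close.

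Let $p'(\hat Q)$ be the conditional probability of an event $A$ on input $G'$. Then
$$\Pr\nolimits_G(A)\le(n+2)\delta_1+\mathbb E_G\min\big(1,e^{2\eta}p'(\hat Q)\big)\le(n+3)\delta_1+e^{3\eta}\Pr\nolimits_{G'}(A).$$

There are $2\Lambda^2$ choices of view, $D$ and $w$. The total privacy cost is at most $2\Lambda^2\cdot5\eta=\epsilon$. If $\delta=0$, there is no additive term. Otherwise it is $2\Lambda^2(n+3)\delta_1\le\delta$. Step 4 is post-processing.

## D Utility analysis of NodeHist

Call a run *good* if every Laplace variable has size at most $\tau$ times its scale, and every Gaussian variable has size at most $\sqrt\tau$ standard deviations. There are at most $14n\Lambda^2$ variables, so a run is good except with probability $n^{-3}$. Both errors are always $O(n^2)$, so the other runs contribute $O(1/n)$.

Fix a good run. Then
$$Y_j-2M_j\le\hat Y_j\le Y_j\le F_G(jw)=\varphi_{(jw+1)+}.$$
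In particular, every deficit $e_r=\varphi_{r+}-\hat\varphi_{r+}$ is non-negative.

Substituting the parameters, the Laplace margins satisfy
$$M_j\lesssim L^5\Big(\frac1\epsilon+\frac D{\epsilon w}\Big).\tag{2}$$
In a Gaussian release, $\hat Q_j\le Q_j+2\sqrt\tau\sigma\lesssim\sqrt{s_j}+L^3\big(\epsilon^{-1/2}+\sqrt D/(\epsilon w)\big)$. The AM–GM inequality then gives
$$M_j\lesssim L^6\Big(\frac1\epsilon+s_j+\frac D{(\epsilon w)^2}\Big).\tag{3}$$

### D.1 One range of degrees

**Lemma 5.** *Let $w\le b\le n$ be powers of two and let $a=\varphi_{b+}$. For any view with parameter $D$, put $\beta=\int_{b-1}^{28b}(F_G-F)$. Then*
$$\sum_{b\le r<2b}e_r\lesssim\beta+L^6\Big((w-1)a+\frac b\epsilon+\frac{bD}{\psi(w)}\Big).$$

*Proof.* If $w=1$, let $j(r)=r-1$ and $\kappa=0$. Otherwise let $j(r)=\lceil r/w\rceil+24$ and $\kappa=26w$. For $j\ge n/w$, set $Y_j=M_j=0$; the function $F$ vanishes on those cells.

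We have $j(r)w+1\ge r$, and the cell $I_{j(r)}$ ends no later than $r+\kappa$. Since $F$ is non-increasing,
$$\hat\varphi_{r+}\ge Y_{j(r)}-2M_{j(r)}\ge\int_{r+\kappa-1}^{r+\kappa}F-2M_{j(r)}.$$
The integral of $F_G$ over the same interval is $\varphi_{(r+\kappa)+}$. Summing over $b\le r<2b$ and telescoping,
$$\sum_re_r\le\kappa a+\beta+2\sum_rM_{j(r)}.$$
Note that $\kappa\lesssim w-1$. If $\psi(w)=\epsilon w$, use the Laplace release and (2).

Otherwise $\delta>0$, $w>1$ and $\psi(w)=(\epsilon w)^2$, and we use the Gaussian release. Each $g_{j(r)}$ vanishes on $[0,b]$, and $\mu((b,\infty))\le a$. Each index equals $j(r)$ for at most $w$ values of $r$. Hence $\sum_rs_{j(r)}\le50wa$, and (3) completes the proof. ∎

**Lemma 6.** *In Lemma 5, the high view has $\beta=0$ if $D\ge a$. The low view has*
$$\beta\le\sum_{v:\deg v>D}\big(\min(\deg v,28b)+\min(\deg v,a)\big).$$

*Proof.* The high view has $F=\min(F_G,D)$, and $F_G\le a$ on $[b-1,\infty)$.

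For the low view, let $\chi(x)$ be the length of $[0,x]\cap[b-1,28b]$, and let $U=\{v:\deg v>D\}$. Then $\beta=\sum_v\big(\chi(\deg v)-\omega_v\chi(y_v)\big)$. A vertex in $U$ contributes at most $\min(\deg v,28b)$.

A vertex outside $U$ has weight one. It contributes at most its number of neighbors in $U$, and it contributes nothing unless $\deg v\ge b$. Each $u\in U$ has at most $\min(\deg u,a)$ neighbors of degree at least $b$. ∎

### D.2 Earth mover's error

Write $R=R(G)$. It suffices to prove, for each power of two $b<n$, that
$$\sum_{b\le r<2b}e_r\lesssim L^6R.\tag{4}$$

Let $a=\varphi_{b+}$. The left side is at most $ab$, so assume $ab>R$. Since $R\ge\sum_{i\le k_0}d_i$, we have $a>k_0$ and $b/\epsilon\le k_0b\le R$.

Let $w$ be the least power of two with $wa>R$. Then $w\le b$, and $wa\le2R$ unless $w=1$. In either case $(w-1)a\le2R$. By Lemma 5, it remains to find a view with $\beta\lesssim LR$ and $bD/\psi(w)\lesssim R$.

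**Case 1**: $a<w$. Take the high view with $D=w$. Then $\beta=0$ and $bD/\psi(w)\le b/\epsilon\le R$.

In the other cases $a\ge w$. Since $ad_a\ge ab>R$, there is a least $k\in[w,a]$ with $kd_k>R$. The definition of $R$ forces
$$w\varphi_{k\psi(w)+}\le R<w\varphi_{b+}.$$
Thus $b<k\psi(w)$, and so $bD/\psi(w)\le kD$ for every $D$.

**Case 2**: $k=w$. Here $w>1$, because $d_1\le R$. Take the high view with $a\le D<2a$. Then $\beta=0$ and $kD\le2wa\le4R$.

**Case 3**: $k>w$. Here $d_i\le R/i$ for $w\le i<k$, and therefore $d_k\le2R/k$. Take the low view with $d_k\le D<2d_k$, so that $kD\le4R$. Fewer than $k$ vertices have degree above $D$. Moreover $wb\le wd_w\le R$. Lemma 6 gives
$$\beta\le(w-1)(28b+a)+2\sum_{w\le i<k}\frac Ri\lesssim LR.$$

This proves (4). Summing over $b$ gives the first bound of Theorem 1.

### D.3 Total variation error

Now write $R=R_{\rm tv}(G)$. The term $k=1$ shows that $d_1\le R$. Let $b^*$ be the least power of two with $\varphi_{b^*+}\le R$.

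For a power of two $b<b^*$, we have $a=\varphi_{b+}>R$, so the choice above is $w=1$ and Case 3 applies. That case uses only the terms with $w=1$ in the maximum, and these define $R_{\rm tv}$. The remaining term of Lemma 5 satisfies $b/\epsilon\le bD/\psi(1)\le4R$. Thus (4) holds for every $b<b^*$, and
$$\mathrm{tv}(h(G),\hat h)\le\sum_{r<b^*}(e_r+e_{r+1})+2\varphi_{b^*+}\le2\sum_{r<b^*}e_r+3R\lesssim L^7R.$$

### D.4 Time complexity

The low views require fewer than $2n$ updates in total, each with $O(n^2)$ arithmetic operations. Each of the $O(\Lambda^2)$ releases requires $O(n^2)$ operations.

To keep the weights short, one may round them down to multiples of $1/(16n^2)$ after each update. Lemma 1 is unaffected. The bound $2e$ in the proof of Lemma 2 becomes $2e(1+1/16)$, which is still below $6$. This completes the proof of Theorem 1.

## E Lower bound

We embed independent copies of the problem of releasing column means into the degree histogram. Encoding bits in blocks of equal counts follows [3]. Here the bits must also be carried by few vertices, within the degrees allowed by $G$.

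### E.1 Column means

The next lemma is standard. Part (b) is a packing bound [16], and part (c) is a fingerprinting bound [17, 18]. We include the proofs to fix the constants.

**Lemma 7.** *Let an algorithm take $m\le n$ rows in $\{0,1\}^t$ and return a vector in $[0,1]^t$. Suppose it is $(2\epsilon,4\delta)$-DP under replacement of a row. In each of the following cases there is an input distribution, independent of the algorithm, on which its expected $\ell_1$ error for the column means is $\gtrsim t$.*

- *(a) $m=k_0$ and $t=1$. In this case all rows are equal.*
- *(b) $\delta=0$ and $t\ge32\epsilon m$.*
- *(c) $t\ge(24\epsilon m)^2$.*

*Proof.* (a) The outputs on the all-zero and all-one inputs are $(4,\frac14)$-close. Apply the two-point bound.

(b) Let all rows equal a uniform $z\in\{0,1\}^t$. For fixed $y\in[0,1]^t$, Hoeffding's inequality gives $\Pr(\|y-z\|_1\le t/4)\le e^{-t/8}$. Compare with the all-zero input by group privacy. The error is at most $t/4$ with probability at most $e^{2\epsilon m-t/8}\le e^{-1/16}$.

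(c) Rescale the entries to $\pm1$ and the output to $f\in[-1,1]^t$. Draw the $p_j$ independently and uniformly from $[-1,1]$, and then draw independent entries $X_{ij}$ with mean $p_j$. Let $\bar X$ be the vector of column means and let $T_i=\sum_jf_j(X_{ij}-p_j)$. Differentiating the product law gives
$$\mathbb E\Big[f_j\sum_i(X_{ij}-p_j)\,\Big|\,p\Big]=(1-p_j^2)\frac{\partial}{\partial p_j}\mathbb E[f_j\mid p].$$
Integration by parts then yields
$$\sum_i\mathbb ET_i=2\sum_j\mathbb E[p_jf_j]\ge\frac{2t}3-2\,\mathbb E\|f-\bar X\|_1.$$

Define $T_i'$ like $T_i$, but compute $f$ with row $i$ replaced by a fresh draw. It has mean zero and variance at most $t$, so its positive and negative parts have a common mean of at most $\sqrt t/2$. Both $T_i$ and $T_i'$ are bounded by $2t$ in size. Applying privacy to their positive and negative parts gives
$$\mathbb ET_i\le\sinh(2\epsilon)\sqrt t+16t\delta\le4\epsilon\sqrt t+16t\delta.$$
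The sum over $i$ is at most $t/3$. Hence $\mathbb E\|f-\bar X\|_1\ge t/6$. ∎

### E.2 Encoding in degrees

Fix $G$ and $\mathcal M$. Let $\mathrm{err}_1$ and $\mathrm{err}_{\rm tv}$ be the two maxima in Theorem 2.

**Lemma 8.** *Let $100\le k\le n$, $b>0$ and $a=\varphi_{b+}$. Let $q,m,t,s,w$ be positive integers with $w\le m$ and*
$$qm\le k/6,\qquad qts\le a/60,\qquad qtw\le b/24,\qquad t\lceil sw/m\rceil\le d_k.\tag{5}$$
*Suppose that $(m,t)$ satisfies Lemma 7(a), or that $m=w$ and $(m,t)$ satisfies (b) or (c). Then $\mathrm{err}_1\gtrsim qtsw$. If $w=1$, also $\mathrm{err}_{\rm tv}\gtrsim qts$.*

*Proof.* **Choosing vertices**: Give each vertex one of three colors, uniformly and independently. The *hubs* are the vertices of color 1 among the top $k$. The *targets* are the vertices of color 2 that have degree at least $b$ and at least $b/6$ neighbors of color 3.

There are fewer than $k/6$ hubs with probability at most $e^{-k/18}<1/30$. For a non-isolated vertex, the fraction of neighbors of color 3 has mean $1/3$, so it is at least $1/6$ with probability at least $1/5$. The number of targets thus has mean at least $a/15$ and is at most $a$. It is therefore at least $a/30$ with probability at least $1/30$. Fix a coloring with at least $k/6$ hubs and $a/30$ targets.

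**Building the graph**: Form $q$ groups of $m$ hubs. Form $2qt$ blocks of $s$ targets, numbered from $0$, and give each group its own $t$ pairs of blocks. Each target in block $i$ keeps exactly $2iw$ of its edges to color 3. Delete all other edges of $G$.

Fix a bipartite pattern between $m$ hubs and $s$ slots, in which each slot has degree $w$ and each hub has degree at most $\lceil sw/m\rceil$. Assigning the edges to hubs cyclically, slot by slot, gives such a pattern.

Every hub holds a row of $t$ bits. If its $j$th bit is one, it places its pattern edges on the first block of its group's $j$th pair. Otherwise it places them on the second block.

By (5), every resulting graph $G'$ satisfies $G'\preceq G$. Only the degrees of targets depend on the bits, and a target in block $i$ has degree in $[2iw,2iw+w]$. Replacing one row rewires one hub, so $\mathcal M(G')$ is $(2\epsilon,4\delta)$-DP in the rows.

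**Decoding**: Let $N_i$ be the number of hub edges entering block $i$. Then
$$\sum_{r=2iw+1}^{2iw+w}\varphi_{r+}(G')=N_i+\text{a constant independent of the bits}.$$
These ranges of $r$ are disjoint. The output of $\mathcal M$ therefore gives estimates of all $N_i$ whose total error is at most its $\ell_1$ error. If $w=1$, then $\varphi_{2i+1}(G')$ also equals $N_i$ plus a constant, so the same holds for the tv error.

For the first block of a pair, $N_i/(sw)$ is the corresponding column mean, provided that $m=w$ or that the group's rows are equal. Draw the groups independently from the distribution in Lemma 7. Conditioning on the other groups and clipping the estimated means to $[0,1]$, we see that each group contributes expected error $\gtrsim tsw$. ∎

### E.3 Proof of Theorem 2

We may assume that $G$ has an edge. If all edges of a graph meet a set of $k_0$ vertices, the outputs on it and on the empty graph are $(4,\frac14)$-close. Keeping only the edges of $G$ at its top $k_0$ vertices, the two-point bound gives
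$$\mathrm{err}_1\gtrsim\sum_{i\le k_0}d_i.\tag{6}$$

Next let $k\le100k_0$ with $d_k\ge1$, and put $k'=\min(k,k_0,\lfloor\varphi_{1+}/2\rfloor)$. On the non-isolated vertices, build disjoint stars centered at the top $k'$ vertices, with at most $d_k$ leaves each and $\min(k'd_k,\varphi_{1+}-k')$ leaves in total. This gives
$$\mathrm{err}_{\rm tv}\gtrsim\min(kd_k,\varphi_{1+})\quad\text{for }k\le100k_0.\tag{7}$$
In particular, $\mathrm{err}_{\rm tv}\gtrsim1$.

Now fix $1\le w_0\le k\le n$. Put $b=k\psi(w_0)$, $a=\varphi_{b+}$ and $V=\min(kd_k,w_0a)$. We must show that $\mathrm{err}_1\gtrsim V$, and that $\mathrm{err}_{\rm tv}\gtrsim V$ when $w_0=1$. Assume $V>0$, so that $d_k\ge1$ and $b\le d_1$. Let $C=30000$.

**Case 1**: $w_0\le C/\epsilon$. If $\epsilon k<100$, then (6) and (7) suffice. They also suffice if $\epsilon k\ge100$ and $a<60$, because then $V\lesssim w_0\le b\le d_1$. Otherwise take
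$$m=k_0,\quad t=1,\quad w=\min(w_0,k_0),$$
$$q=\Big\lfloor\min\Big(\frac{\epsilon k}{24},\frac a{60}\Big)\Big\rfloor,\qquad s=\Big\lfloor\min\Big(\frac a{60q},\frac{k_0d_k}w\Big)\Big\rfloor.$$
These are positive integers satisfying (5), and $qsw\gtrsim\min(aw,qk_0d_k)\gtrsim V$. Apply Lemma 8.

**Case 2**: $w_0>C/\epsilon$. Take
$$m=w=\lceil w_0/C\rceil,\quad t=\lceil600\psi(w)\rceil,\quad q=\lfloor k/w_0\rfloor,\quad s=\Big\lfloor\min\Big(\frac a{60qt},\frac{d_k}t\Big)\Big\rfloor.$$
Since $\epsilon w\ge1$, we have $t\le601\psi(w)$. The pair $(m,t)$ satisfies Lemma 7(b) if $\delta=0$, and (c) otherwise. Moreover $k/(2C)\le qw\le2k/C$, so (5) holds and
$$qtw(s+1)\ge\min(aw/60,\ qwd_k)\gtrsim V.$$
If $s\ge1$, apply Lemma 8. If $s=0$, then $V\lesssim qtw\le b\le d_1$, and (6) applies. ∎

## F Proofs of the corollaries

When the class is known, one view and one grid suffice, and no margins are needed.

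**Lemma 9.** *Fix $1\le D\le n$ and integers $0=b_0<\dots<b_m$. There is an $\epsilon$-DP mechanism, running in time polynomial in $n$ and the description of the grid, whose expected $\ell_1$ error on every graph is*
$$\lesssim\frac{mD}\epsilon+\sum_{v:\deg v>D}\deg v+\sum_{j=1}^m(b_j-b_{j-1})\big(\varphi_{(b_{j-1}+1)+}-\varphi_{b_j+}\big)+\sum_{r>b_m}\varphi_{r+}.$$

*Proof.* Round $D$ up to a power of two and take the low view. It is supported on $[0,2D]$, so Lemma 2 gives $\int|F-F'|\le36D$ for neighbors. Release each $\int_{b_{j-1}}^{b_j}F$ with noise $\mathrm{Lap}(36D/\epsilon)$. Divide by the width of the cell to estimate $\varphi_{r+}$ for $b_{j-1}<r\le b_j$. Use the estimate zero beyond $b_m$.

The first term accounts for the noise. The second accounts for the view, because
$$\int(F_G-F)=2\sum_{uv\in G}(1-\omega_u\omega_v)\le2\sum_{v:\deg v>D}\deg v.$$
The third bounds the cost of replacing each $\varphi_{r+}$ by its cell average, and the fourth is the omitted tail.

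Finally, output the non-increasing sequence in $\{0,\dots,n\}^n$ nearest to the estimates in $\ell_1$, found by dynamic programming. This at most doubles the error. ∎

**Proof of Corollary 1.** Constants may depend on $\alpha$. Define $K\ge1$ by $K^{\alpha^2+\alpha-1}=(\epsilon n)^{\alpha-1}/\bar d^{2\alpha-1}$. The claimed unnormalized error is $\Gamma=nK^{-\alpha}$. Put $b=K\bar d$, $k=b/\epsilon$ and $D=\Gamma/k$. Direct substitution gives
$$\Gamma=n(\bar d/b)^\alpha,\qquad k=n(\bar d/D)^\alpha,\qquad D^{\alpha-1}=b^\alpha.$$
Hence $1\le b\le D\le\Gamma\le n$ and $\Gamma=bD/\epsilon\ge b^2$.

For the upper bound, apply Lemma 9 with unit cells up to $B=\lceil b\rceil$. For $i=0,1,\dots$, divide $(2^iB,2^{i+1}B]$ into $\lfloor B2^{-i(\alpha-1)/2}\rfloor$ nearly equal cells. Stop at the first index $i^*$ for which this number is zero. The four terms are bounded as follows.

- There are $O(b)$ cells, so the noise costs $O(bD/\epsilon)=O(\Gamma)$.
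- The degrees above $D$ sum to $O(Dn(\bar d/D)^\alpha)=O(\Gamma)$.
- Unit cells have no smoothing cost. The cells in range $i$ have width $O(2^{i(\alpha+1)/2})$, and at most $\Gamma2^{-i\alpha}$ vertices have degrees in that range. The costs $O(\Gamma2^{-i(\alpha-1)/2})$ sum to $O(\Gamma)$.
- The omitted tail is $O(B2^{i^*(1-\alpha)}\Gamma)=O(\Gamma)$, since $B<2^{i^*(\alpha-1)/2}$.

For the lower bound, Theorem 2 and $\mathrm{tv}\le2\ell_1$ reduce the task to finding a graph in the class with $R_{\rm tv}\gtrsim\Gamma$. If $\Gamma\le100$, a single edge suffices.

Otherwise, take $k'=\lceil k/16\rceil$ disjoint stars with $\lceil D/16\rceil$ leaves each. They use at most $\Gamma/2$ vertices. On between $\Gamma/4$ and $\Gamma/2$ further vertices, place disjoint cliques of size $\lfloor b\rfloor+1$. This is possible because $b\le\Gamma/10$.

For this graph, $\varphi_{r+}$ is at most $\Gamma$ when $r\le b$, at most $k$ when $b<r\le D$, and zero when $r>D$. So the graph has $\alpha$-decay at scale $\bar d$. Since $\epsilon k'\le\max(1,b/8)\le\lfloor b\rfloor$,
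$$R_{\rm tv}\ge\min(k'd_{k'},\ \varphi_{\epsilon k'+})\ge\Gamma/256.\qquad∎$$

**Proof of Corollary 2.** Let $\Gamma$ be the stated minimum. Then $D/\epsilon\le\Gamma\le Dn$.

On a graph of maximum degree at most $D$, the first sum in $R$ is at most $2D/\epsilon$. The term indexed by $(k,w)$ vanishes unless $k\psi(w)\le D$. In that case it is at most $\min(kD,wn)$, and hence at most each of
$$kD\le\frac{D^2}\epsilon,\qquad(kD\cdot wn)^{1/2}\le D\sqrt{\frac n\epsilon}.$$
If $\delta>0$, it is also at most $(kD\cdot w^2n^2)^{1/3}\le(nD/\epsilon)^{2/3}$. Thus $R\lesssim\Gamma$, and Theorem 1 gives error $\tilde O(\Gamma)$.

For $\delta=0$, we remove the logarithms by applying Lemma 9 with cells of width $w=\lceil D/\sqrt{\epsilon n}\rceil$ covering $[0,D]$. The error is $O\big(D^2/(\epsilon w)+(w-1)n\big)=O(\Gamma)$.

For the lower bound, cover at least half the vertices with disjoint cliques of size $D+1$. Take $k=\lceil\Gamma/(2D)\rceil$ and $w=\lceil\Gamma/(2n)\rceil$. Then $w\le k\le\Gamma/D$, $d_k=D$, and $w\le\max(1,\Gamma/n)$. The definition of $\Gamma$ gives $k\psi(w)\le D$. Therefore $R\ge\min(kD,wn/2)\ge\Gamma/4$, and Theorem 2 applies. ∎
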